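# Strongly Consistent Estimation of Change Points of a Normal Mean with Unknown Covariance and Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number and locations of the mean changes in $N$ independent normal vectors of dimension $p<N$, whose common covariance matrix is unknown and unrestricted. Suppose that there are a fixed number of changes at distinct limiting fractions of the sample, with Mahalanobis sizes bounded away from zero and infinity. Then strongly consistent estimates exist whenever $(N-p)/\log N\to\infty$. This condition is also necessary if $N-p$ is nondecreasing and the samples for different $N$ are independent. When it holds, we obtain the almost sure rate for each location, with an explicit constant that is optimal in a local minimax sense. A finite-sample theorem allows up to $c(N-p)/\log N$ changes, with segments of length at least two and no upper bound on the jumps. At error probability $N^{-2}$, its signal condition and error bound are minimax optimal up to absolute constants.

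## §1. Introduction

In many applications of change point analysis the number of variables is comparable with the number of observations, and little is known about their correlations. The classical theory deals with a fixed dimension $p$. For normal data with an unknown common covariance matrix, Krishnaiah, Miao and Zhao (1990, Theorem 3.1) proved that a moving likelihood ratio statistic gives strongly consistent estimates of the number and locations of the mean changes. Their theorem states no rate. Their statistic estimates the covariance inside a window of length $o(N)$, so it is undefined unless $p=o(N)$.

For univariate data, rates were later obtained by Eichinger and Kirch (2018), and optimal rates by Cho and Kirch (2022) and Verzelen et al. (2023). Pilliat, Carpentier and Verzelen (2023) found the optimal detection condition in every dimension when the covariance is a known multiple of the identity. Korostelev and Lepski (2008) and Wang and Shao (2023) date a single high-dimensional change by Euclidean criteria. Reale, Price and Robertson (2027) give sharp error exponents for a single sparse change in spherical noise.

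Unknown correlations have been treated under restrictions on the covariance. Li et al. (2026) assume weak dependence between the coordinates. The work closest to ours is on ridge-regularized Hotelling statistics, used for testing by Li and Xu (2026) and for segmentation by Song, Wen and Feng (2026). The latter authors prove consistency for the number and locations when $p/N$ converges and the population spectrum is bounded and has a limiting distribution. These papers allow $p>N$ and non-normal data, which we do not. To our knowledge, the admissible dimensions, the optimal rate and the optimal constant have not been determined for an unrestricted covariance.

We determine all three in the setting of a fixed number of well separated changes, with sizes bounded away from zero and infinity.

* Strong consistency holds if $N-p\gg\log N$. This is necessary when $N-p$ is nondecreasing and the samples are independent (Corollary 5.1).
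* The $j$th location, as a fraction of $N$, can then be estimated with almost sure error at most $(4+o(1))\log N/\{(N-p)J_j\}$, where $J_j$ is given in (2.2). The constant is locally minimax (Theorems 4.1 and 6.1). When $p$ is proportional to $N$, it depends on all the segments, and not only on the two that meet at the change.

Theorems 3.1 and 5.1 give finite-sample bounds, matching up to constants, for as many as $c(N-p)/\log N$ changes with segments of length at least two.

Section 2 describes the two cases studied. The estimates are constructed in Sections 3 and 4, and their optimality is proved in Sections 5 and 6.

## §2. The Cases Considered

Let $X_i\sim N_p(\mu_i,\Lambda)$, $i=1,\dots,N$, be independent, where $1\le p<N$ and $\Lambda>0$. The change points $k_1<\dots<k_q$ are the indices $k$ with $\mu_k\ne\mu_{k+1}$. All parameters, including $q\geq 0$, are unknown. Put $k_0=0$, $k_{q+1}=N$, and

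$$\nu=N-p,\qquad \gamma=p/N,\qquad L=\log N,\qquad n_j=k_j-k_{j-1},$$

$$\Delta_j=\min(n_j,n_{j+1}),\qquad d_j=\mu_{k_j+1}-\mu_{k_j},\qquad \delta_j^2=d_j'\Lambda^{-1}d_j .$$

**Case A.** $N$ is fixed and the parameters are arbitrary. The relevant size of the $j$th change is

$$\kappa_j^2=\frac{\nu}{N}\cdot\frac{\delta_j^4}{\delta_j^2+p/\Delta_j}.\tag{2.1}$$

**Case B.** $N\to\infty$, and $p$, $\Lambda$ and the means may vary with $N$. The number $q$ is fixed, $k_j/N\to t_j$ with $0<t_1<\dots<t_q<1$, and the $\delta_j$ are bounded away from $0$ and $\infty$. Writing $\bar\mu$ for the average of the $\mu_i$, put

$$B=\frac1N\sum_{i=1}^N(\mu_i-\bar\mu)(\mu_i-\bar\mu)',\qquad J_j=d_j'\Lambda^{-1}B(B+\gamma\Lambda)^{-1}d_j.\tag{2.2}$$

An estimate is *strongly consistent* if, with probability one, $\hat q=q$ for all large $N$ and $\hat k_j/N\to t_j$ for each $j$. Unless we say otherwise, the samples for different $N$ may have any joint law. Theorem 3.1 of Krishnaiah, Miao and Zhao concerns the special situation in Case B where $p$, $\Lambda$ and the segment means are fixed and $k_j=\lfloor Nt_j\rfloor$.

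Factors like those in (2.1) are familiar from Fisher's discriminant rule (see Raudys and Young (2004)) and from the power of Hotelling's test (Bai and Saranadasa (1996)).

Let $X$ be the $N\times p$ data matrix and $M=EX$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_V$ for the orthogonal projection on $V$. The vector of ones is $\mathbf 1$, the indicator vector of an integer interval is $\mathbf 1_{(a,b]}$, and $P_0=I-\mathbf 1\mathbf 1'/N$. For $\tau\subset\{1,\dots,N-1\}$, let $S_\tau$ be the space of vectors $a\perp\mathbf 1$ with $a_i=a_{i+1}$ for all $i\notin\tau$. Put $\tau^0=\{k_1,\dots,k_q\}$.

The letters $c,C$ denote positive constants, which are absolute in Sections 3 and 5. The relation $a\asymp b$ means $cb\le a\le Cb$, and $a\gg b$ means $a/b\to\infty$.

We use three known results. Let $Z$ be an $a\times b$ standard normal matrix, $a\ge b$.

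**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ are within $\sqrt b+t$ of $\sqrt a$ (Davidson and Szarek (2001)).

**(F2)** For $\varepsilon>0$, the least singular value of $Z$ exceeds $\varepsilon(\sqrt a-\sqrt{b-1})$, except with probability at most $(C\varepsilon)^{a-b+1}+e^{-ca}$ (Rudelson and Vershynin (2009)).

**(F3)** If $A$ has the Wishart law $W_p(n,I)$, $n\ge p$, and $O$ is a fixed $p\times s$ matrix with orthonormal columns, then $(O'A^{-1}O)^{-1}\sim W_s(n-p+s,I)$ (Muirhead (1982), Theorem 3.2.11).

## §3. The Case A

A *window* is a triple of integers $(k,m,r)$ with $1\le r<m\le k\le N-m$. It defines two orthonormal contrasts,

$$u=\frac{\mathbf 1_{(k+r,k+m]}-\mathbf 1_{(k-m,k-r]}}{\sqrt{2(m-r)}},\qquad v=\frac{\mathbf 1_{(k,k+r]}-\mathbf 1_{(k-r,k]}}{\sqrt{2r}} .$$

Put $x=X'u$ and $y=X'v$. The outer contrast $x$ estimates the direction of a change near $k$, and the inner contrast $y$ tests for it.

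The covariance has to be estimated from the whole sample, and large changes elsewhere must not be allowed to inflate the estimate. For a set of cuts $\tau$ define

$$V_\tau=S_\tau+\operatorname{span}(\mathbf 1,u,v),\qquad A_\tau=X'(I-P_{V_\tau})X .$$

Let $K=\lfloor c_0\nu/L\rfloor$. Among the sets of at most $K$ cuts, let $\tilde\tau$ be the first, in a fixed order, that minimizes

$$\Phi(\tau)=\max_{\#\sigma\le K}\lambda_{\max}(A_{\tau\cup\sigma}^{-1}A_\tau).\tag{3.1}$$

Put $\tilde A=A_{\tilde\tau}$ and

$$T(k,m,r)=\frac{\nu}{\sqrt N}\cdot\frac{x'\tilde A^{-1}y}{(x'\tilde A^{-1}x)^{1/2}}.\tag{3.2}$$

We *flag* the interval $\{k-r+1,\dots,k+r-1\}$ if $T(k,m,r)>C_0\sqrt L$ for some $m$. Choose a shortest flagged interval, remove all flagged intervals that meet it, and repeat until none remains. The centres of the chosen intervals are the estimates $\hat k_1<\dots<\hat k_{\hat q}$. This way of combining local tests follows Baranowski, Chen and Fryzlewicz (2019) and Pilliat, Carpentier and Verzelen (2023). The procedure is invariant under nonsingular affine transformations of the observations.

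**Theorem 3.1.** *There are absolute constants $c_0,C_0,C_1>0$ with the following property. In Case A, suppose that*

$$(q+1)L\le c_0\nu,\qquad\text{and}\qquad \Delta_j\ge2,\quad \Delta_j\kappa_j^2\ge3C_1L\quad(j=1,\dots,q).\tag{3.3}$$

*Then, with probability at least $1-N^{-2}$,*

$$\hat q=q,\qquad |\hat k_j-k_j|<C_1L/\kappa_j^2\quad(j=1,\dots,q).\tag{3.4}$$

*If also $(\sum_j\delta_j)^2\le\nu$, the same holds when $\tilde\tau$ is replaced by the set of multiples of $\lceil N/(c_0\nu)\rceil$ below $N$.*

The second version takes polynomial time, and it applies in Case B when $\nu\gg L$. The search in (3.1), which is not polynomial, is needed only when the jumps are large in total.

Up to constants, the last condition in (3.3) reads

$$\Delta_j\delta_j^2\ge C\{(pLN/\nu)^{1/2}+LN/\nu\}.$$

For $p\le N/2$ this is the condition of Pilliat, Carpentier and Verzelen for dense changes at the same error probability, although $\Lambda$ is now unknown.

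The proof rests on the following lemma. For a subspace $V$ write $A(V)=X'(I-P_V)X$ and $\rho(V)=\|(I-P_V)M\|^2/N$.

**Lemma 3.1.** *Let $\Lambda=I$. Let $\{0\}\ne V\subset W$ be fixed subspaces of $\mathbb R^N$ such that $W$ contains the columns of $M$ and $\dim W\le\nu/100$. Let the vector $d\in\mathbb R^p$ be independent of $(I-P_V)X$. Then, with probability at least $1-Ce^{-c\nu}$,*

$$\|A(V)^{-1}\|\le CN/\nu^2,\tag{3.5}$$

$$\frac{c|d|^2}{\nu(1+\rho(V))}\le d'A(V)^{-1}d\le\frac{C|d|^2}{\nu},\tag{3.6}$$

$$c\rho(V)\le\frac\nu N\lambda_{\max}(A(W)^{-1}A(V))\le C(1+\rho(V)).\tag{3.7}$$

*Proof.* By conditioning we may take $d$ fixed. The matrix $A_0=A(W)$ has the law $W_p(n,I)$, where $n=N-\dim W$. Since $\sqrt n-\sqrt{p-1}\ge\nu/(3\sqrt N)$ and $A(V)\ge A_0$, (F2) gives (3.5).

Let $s=\dim W-\dim V$, so that $s+1\le\nu/100$. Expressing $X$ in an orthonormal basis of $W\cap V^\perp$, we have

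$$A(V)=A_0+Y'Y,\qquad Y=E+Z .$$

Here $E$ is fixed with $\|E\|^2=N\rho(V)$, and $Z$ is an $s\times p$ standard normal matrix independent of $A_0$. Apply (F3) and (F1), conditionally on $Y$, to the span of $d$ and the rows of $Y$. Outside probability $Ce^{-c\nu}$, every $w$ in this span satisfies

$$w'A_0^{-1}w\asymp|w|^2/\nu.\tag{3.8}$$

If $s=0$, then $\rho(V)=0$ and the lemma follows.

Let $s\ge1$, and let $D$ be the span of $d$ and the rows of $E$. By (F1), the following hold outside probability $Ce^{-c\nu}$:

* $\|Z\|\le2\sqrt N$ and $\|ZP_D\|\le\sqrt\nu/2$;
* if $p>\nu$, then $|(I-P_D)Z'a|\ge\sqrt p\,|a|/2$ for all $a\in\mathbb R^s$.

For $w\in D$ we then have

$$|w-Z'a|^2+\nu|a|^2\ge\tfrac12|w|^2+\tfrac34\nu|a|^2+|(I-P_D)Z'a|^2 .$$

Since $\max(p,\nu)\ge N/2$, it follows that

$$|w-Z'a|^2+\nu|a|^2\asymp|w|^2+N|a|^2\qquad(w\in D,\ a\in\mathbb R^s).\tag{3.9}$$

By (3.8) and (3.9),

$$\begin{aligned}\nu\,d'A(V)^{-1}d&=\nu\min_a\{(d-Y'a)'A_0^{-1}(d-Y'a)+|a|^2\}\\&\asymp\min_a\{|d-E'a|^2+N|a|^2\}=d'(I+E'E/N)^{-1}d,\end{aligned}$$

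and

$$\nu\lambda_{\max}(A_0^{-1}A(V))=\nu\max_{|a|=1}\{a'YA_0^{-1}Y'a+1\}\asymp\|E\|^2+N .$$

These relations give (3.6) and (3.7). ∎

*Proof of Theorem 3.1.* By invariance, let $\Lambda=I$. For each window, $x$, $y$ and $(I-uu'-vv')X$ are independent, and every $A_\tau$ is a function of the last of these. Hence $x$, $y$ and $\tilde A$ are independent.

*Step 1: the covariance estimate.* For each window and each $\tau$ with $\#\tau\le K$, apply Lemma 3.1 with $W=V_{\tau\cup\tau^0}$, with $V=V_\tau$ and $V=V_{\tau^0}$, and with $d=x,d_1,\dots,d_q$. By (3.3) we have $q\le K$, and $\dim W\le2K+3\le\nu/100$ if $c_0$ is small. The number of applications is at most $2N^{K+4}\le2e^{5c_0\nu}$. For small $c_0$, all the conclusions therefore hold outside probability $N^{-2}/2$.

Since $\rho(V_{\tau^0})=0$, (3.7) gives

$$c\rho(V_{\tilde\tau})\le\frac\nu N\Phi(\tilde\tau)\le\frac\nu N\Phi(\tau^0)\le C.$$

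Consequently, for all windows and all $j$,

$$\|\tilde A^{-1}\|\le CN/\nu^2,\qquad x'\tilde A^{-1}x\le C|x|^2/\nu,\qquad d_j'\tilde A^{-1}d_j\ge c\delta_j^2/\nu.\tag{3.10}$$

In the second version there are at most $c_0\nu$ cuts, spaced $b=\lceil N/(c_0\nu)\rceil$ apart. Each vector $\mathbf 1_{(k_j,N]}$ is within distance $\sqrt b$ of $V_{\tilde\tau}$. Hence $\rho(V_{\tilde\tau})\le(b/N)(\sum\delta_j)^2\le2/c_0$, and (3.10) follows directly from the lemma.

*Step 2: no false flags.* Write $T=g'y$, where $g=\nu N^{-1/2}\tilde A^{-1}x/(x'\tilde A^{-1}x)^{1/2}$. By (3.10), $|g|^2\le(\nu^2/N)\|\tilde A^{-1}\|\le C$. By independence, $|g'(y-M'v)|\le4|g|\sqrt L$ except with probability $2N^{-8}$. With a suitable $C_0$, and after excluding probability $2N^{-5}$, we have in all windows

$$|T-g'M'v|\le C_0\sqrt L.\tag{3.11}$$

If the interval of a window contains no change point, then $M'v=0$. So every flagged interval contains a change point.

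*Step 3: each change is flagged.* Fix $j$, and drop the subscript from $d_j,\delta_j,\Delta_j,\kappa_j$. Take the window $(k_j,\Delta,r_j)$ with $r_j=\lceil C_1L/\kappa^2\rceil$. By (3.3), $r_j\le\lceil\Delta/3\rceil\le\Delta/2$. Thus

$$M'v=\sqrt{r_j/2}\;d,\qquad x=ad+z,\qquad \Delta/4\le a^2\le\Delta/2,$$

where $a>0$ and $z$ is standard normal and independent of $\tilde A$. Except with probability $3N^{-8}$,

$$|z|\le\sqrt p+4\sqrt L,\qquad|z'\tilde A^{-1}d|\le4\sqrt L\,|\tilde A^{-1}d| .$$

Put $h=d'\tilde A^{-1}d$. By (3.10) and $\kappa^2\le\nu\delta^2/N$,

$$\frac{(z'\tilde A^{-1}d)^2}{(ah)^2}\le\frac{CLN}{\nu^2a^2h}\le\frac{CL}{\Delta\kappa^2}\le\frac14$$

when $C_1$ is large. Hence $x'\tilde A^{-1}d\ge ah/2\ge c\sqrt\Delta\,\delta^2/\nu$.

Since $L\le\Delta\delta^2$, we also have $x'\tilde A^{-1}x\le C(\Delta\delta^2+p)/\nu$. These two bounds give $g'd\ge c\kappa$. By (3.11),

$$T\ge c\kappa\sqrt{r_j}-C_0\sqrt L>C_0\sqrt L$$

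when $C_1$ is large. The probabilities excluded so far total less than $N^{-2}$.

*Step 4: the selection.* The interval flagged in Step 3 meets a chosen interval that is no longer than itself. All points of this chosen interval are within $3(r_j-1)<\Delta_j$ of $k_j$. It contains a change point by Step 2, and that point can only be $k_j$. Thus each change point lies in a chosen interval containing no other, at distance at most $r_j-1$ from its centre. The chosen intervals are disjoint and each contains a change point. This proves (3.4). ∎

## §4. The Case B

Assume $\nu\gg L$, and put $\eta=(L/\nu)^{1/2}$. In Case B we have $\kappa_j^2\asymp\nu/N$, so (3.3) holds for large $N$. By the Borel–Cantelli lemma, with probability one for large $N$,

$$\hat q=q,\qquad|\hat k_j-k_j|\le CN\eta^2.\tag{4.1}$$

Thus the estimate of Section 3 is strongly consistent. We now refine it to reach the best constant.

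Let $R$ be the projection on the orthogonal complement of $\mathbf 1$ and the columns of $X$, and put

$$\hat\Theta=P_0-(N/\nu)R,\qquad e_j=N\left(\frac{\mathbf 1_{(k_j,k_{j+1}]}}{n_{j+1}}-\frac{\mathbf 1_{(k_{j-1},k_j]}}{n_j}\right).$$

Write $S=S_{\tau^0}$ and $P=P_S$. For $a\in S$, the jump of $a$ at $k_j$ is $e_j'a/N$. Let $\hat P$ and $\hat e_j$ be the versions of $P$ and $e_j$ based on the estimated change points. With $\gamma_1=\gamma+\sqrt\eta$, define

$$\varphi(\theta)=\frac{\theta}{(1-\theta)\{\theta+\gamma_1(1-\theta)\}}\quad(0\le\theta<1),$$

and $\varphi(\theta)=0$ elsewhere. For a given $j$, form

$$\hat f=\varphi(\hat P\hat\Theta\hat P)\hat e_j,\qquad s=\hat\Theta\hat f .$$

The vector $s\in\mathbb R^N$ is a series of discriminant scores, corrected for overfitting. The function $\varphi$ pools the segments in the manner of the matrix shrinkage of Efron and Morris (1972).

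Let $s_-$ and $s_+$ be the averages of $s$ over the estimated segments just before and just after $\hat k_j$. Put

$$\hat J=s_+-s_-,\qquad b=\lceil N/\nu\rceil,\qquad\varepsilon_N=\eta^{1/4}+L^{-1/2},\qquad\omega=\min(L,1/\eta).$$

Let $r$ be the least multiple of $b$ that is at least $(4+\varepsilon_N)N\eta^2/\hat J$. Define $k_j^*$ as the least multiple $k$ of $b$ such that

$$|k-\hat k_j|\le\omega N\eta^2,\qquad\frac1{2r}\sum_{i=k-r+1}^{k+r}s_i\ge\frac{s_-+s_+}2 .\tag{4.2}$$

If $\hat J\le0$ or the construction is otherwise undefined, put $k_j^*=\hat k_j$.

The rule (4.2) tests the location $k-r$ against $k+r$. Estimates built from such tests go back to Huber (1968). For large deviation efficiency, including change point estimation with known distributions, see Puhalskii and Spokoiny (1998).

**Theorem 4.1.** *In Case B, suppose that $N-p\gg\log N$. Then, with probability one, $\hat q=q$ for all large $N$ and*

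$$\limsup_{N\to\infty}\ \frac{(N-p)J_j}{\log N}\cdot\frac{|k_j^*-k_j|}{N}\le4\qquad(j=1,\dots,q).$$

To interpret $J_j$, and for use in the proof, put

$$\Gamma=P_0M\Lambda^{-1}M'P_0/N,\qquad\Theta=\Gamma(I+\Gamma)^{-1}.$$

In Case B, $\|\Gamma\|$ is bounded and the range of $\Gamma$ lies in $S$. Since $M'e_j=Nd_j$,

$$d_l'\Lambda^{-1}d_m=e_l'\Gamma e_m/N,\qquad J_j=e_j'\Gamma^2(\Gamma+\gamma I)^{-1}e_j/N.\tag{4.3}$$

From this and the Cauchy–Schwarz inequality,

$$\frac{\delta_j^4}{\delta_j^2+p/n_j+p/n_{j+1}}\le J_j\le\delta_j^2,$$

with equality on the left when $q=1$. So $J_j\asymp1$, and $J_j-\delta_j^2\to0$ when $p=o(N)$.

When $p$ is proportional to $N$, distant segments can matter a great deal. Suppose the mean alternates between two values at Mahalanobis distance $\delta$, over an even number $q+1$ of equal segments. Then $J_j=\delta^4/(\delta^2+4\gamma)$, whereas the left side above is only $\delta^4/\{\delta^2+2(q+1)\gamma\}$.

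**Lemma 4.1.** *Let $M$ be any mean matrix, and let $W\perp\mathbf 1$ be a fixed subspace containing the range of $\Gamma$. There are constants $c,C$, depending only on upper bounds for $\dim W$ and $\|\Gamma\|$, such that for $1\le t\le c\nu$,*

$$\Pr\{\|P_W(\hat\Theta-\Theta)P_W\|>C\sqrt{t/\nu}\}\le Ce^{-t}.$$

*Proof.* By invariance, let $\Lambda=I$. Let the columns of $U$ be an orthonormal basis of $W$, and put $Y=U'X$ and $A=X'(P_0-P_W)X$. Then $A\sim W_p(N-1-\dim W,I)$ is independent of $Y$, and

$$U'RU=I-Y(A+Y'Y)^{-1}Y'=(I+YA^{-1}Y')^{-1}.$$

The following estimates hold outside probability $Ce^{-t}$. By (F3) and (F1), applied to the row space of $Y$,

$$\|\nu YA^{-1}Y'-YY'\|\le C\sqrt{t/\nu}\,\|YY'\| .$$

Write $Y=E+Z$, where $EE'=NU'\Gamma U$ and $Z$ is standard normal. By (F1), $\|EZ'\|\le C\sqrt{Nt}$ and $\|ZZ'-pI\|\le C(\sqrt{pt}+t)$. Since $\nu+p=N$, we obtain

$$(\nu/N)(I+YA^{-1}Y')=I+U'\Gamma U+O(\sqrt{t/\nu}).$$

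Inversion gives $U'\hat\Theta U=U'\Theta U+O(\sqrt{t/\nu})$. ∎

*Proof of Theorem 4.1.* Fix $j$, and write $e=e_j$ and $J=J_j$. Apply Lemma 4.1 with $t=(q+4)L$ to all the spaces $S_{\tau\cup\tau^0}$ with $\#\tau\le q+2$. Both $\hat\Theta$ and $\Theta$ annihilate $\mathbf 1$. So, with probability one for large $N$,

$$|a_1'(\hat\Theta-\Theta)a_2|\le C\eta|a_1||a_2|\tag{4.4}$$

for all step vectors $a_1,a_2$ that together have at most $q+2$ jump positions outside $\tau^0$. We work on the event where (4.1) and (4.4) hold.

*Step 1: replacing $\hat f$ by a fixed vector.* By (4.1), the normalized indicators of the true and estimated segments differ by $O(\eta)$ in norm. Hence $\|\hat P-P\|=O(\eta)$ and $|\hat e_j-e|=O(\eta\sqrt N)$. With (4.4), this gives $\|\hat P\hat\Theta\hat P-\Theta\|_F=O(\eta)$, because the rank is at most $2q$.

On any half-line $(-\infty,\theta_0]$ with $\theta_0<1$, the function $\varphi$ is bounded and has Lipschitz constant $O(1/\gamma_1)=O(\eta^{-1/2})$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Therefore the nonrandom vector

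$$f=\varphi(\Theta)e=(I+\Gamma)\Gamma(\Gamma+\gamma_1I)^{-1}e\in S$$

satisfies $|f|=O(\sqrt N)$ and $|\hat f-f|=O(\sqrt{\eta N})$. By (4.3), the jump of the step vector $\Theta f$ at $k_j$ is

$$e'\Gamma^2(\Gamma+\gamma_1I)^{-1}e/N=J+O(\sqrt\eta).\tag{4.5}$$

*Step 2: decomposition of the scores.* Put $\zeta=(I-P)(\hat\Theta-\Theta)f=-(N/\nu)(I-P)Rf$. Then

$$s=\Theta f+\zeta+\Theta(\hat f-f)+P(\hat\Theta-\Theta)f+(\hat\Theta-\Theta)(\hat f-f).$$

The third and fourth terms lie in $S$ and have norm $O(\sqrt{\eta N})$. All segments have length of order $N$, so the entries of these terms are $O(\sqrt\eta)$.

Let $w$ be the indicator of an interval of length at least $cN\eta^2$, divided by that length. Then $|w|=O(1/(\eta\sqrt N))$. Applying (4.4) to the last term, we get

$$w's=w'\Theta f+w'\zeta+O(\sqrt\eta).\tag{4.6}$$

For the two estimated segments adjoining $\hat k_j$, we have $|w|=O(N^{-1/2})$, and (4.4) gives $w'\zeta=O(\eta)$. So $s_-$ and $s_+$ are within $O(\sqrt\eta)$ of the values of $\Theta f$ before and after $k_j$. By (4.5), $\hat J=J+O(\sqrt\eta)$. Consequently, for large $N$,

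$$2r\ge(8+\varepsilon_N)N\eta^2/J,\qquad r+b=(4+o(1))N\eta^2/J.\tag{4.7}$$

*Step 3: the noise term.* Since $R$ is a projection, $|\zeta|^2=(N/\nu)^2(f'Rf-|PRf|^2)$. By (4.4) and $\nu/N=1-\gamma$,

$$\begin{aligned}|\zeta|^2&=\frac N\nu\{f'(I-\Theta)f-(1-\gamma)|(I-\Theta)f|^2+O(\eta N)\}\\&=\frac N\nu\{e'\Gamma^2(\Gamma+\gamma I)(\Gamma+\gamma_1I)^{-2}e+O(\eta N)\}\le\frac{N^2}{\nu}\{J+O(\eta)\}.\end{aligned}\tag{4.8}$$

Let $O$ be an orthogonal matrix that fixes $\mathbf 1$ and every vector of $S$. The map $X\mapsto OX$ preserves the law of $X$ and sends $\zeta$ to $O\zeta$. Hence $\zeta$ is spherically distributed in a space of dimension $N-q-1$. The usual bound for a spherical cap gives, for fixed $w$,

$$\Pr\{(w'\zeta)^2>2t|w|^2|\zeta|^2/(N-q-1)\}\le2e^{-t}.\tag{4.9}$$

Apply (4.9) with $t=L+6\log L$ to all intervals whose endpoints are multiples of $b$ within $2\omega N\eta^2$ of $k_j$. This nonrandom family has at most $25L^4$ members. The total exceptional probability is at most $50/(NL^2)$, which is summable in $N$.

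For large $N$ the family contains all intervals used in (4.2). For these, (4.7)–(4.9) give

$$(w'\zeta)^2\le\frac{2J^2\{1+o(\varepsilon_N)\}}{8+\varepsilon_N},\qquad\text{and so}\qquad|w'\zeta|\le\frac J2-c\varepsilon_N.\tag{4.10}$$

*Step 4: the crossing point.* Since $\omega N\eta^2=o(N)$, the intervals in (4.2) lie in $(k_{j-1},k_{j+1}]$. Note that $\sqrt\eta=o(\varepsilon_N)$. By (4.5), (4.6) and (4.10), the second inequality in (4.2) fails when $k+r\le k_j$ and holds when $k-r\ge k_j$.

Since $\omega\to\infty$, the search range contains a multiple of $b$ in $[k_j+r,k_j+r+b)$. Hence $|k_j^*-k_j|\le r+b$, and (4.7) completes the proof. ∎

## §5. The Converse in the Case A

The lower bounds of this section and the next apply to all estimates, invariant or not. Fix $\delta>0$. Let $\mathcal P_k$ be the class of laws having a single change, at $k$ and of Mahalanobis size $\delta$. Let $\mathcal P_0$ be the class of laws with no change. In both classes $\Lambda$ is arbitrary.

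**Theorem 5.1.** *Let $h,\Delta$ be integers with $1\le h\le\Delta\le N/3$, and put $\kappa^2=(\nu/N)\delta^4/(\delta^2+p/\Delta)$. For every test between $\mathcal P_\Delta$ and $\mathcal P_{\Delta+h}$, the two maximal error probabilities sum to at least $\frac12\exp(-Ch\kappa^2)$. For every test between $\mathcal P_0$ and $\mathcal P_\Delta$, they sum to at least $\frac12\exp(-C\Delta\kappa^2)$.*

Thus, at error probability $N^{-2}$, determining $q$ requires $\Delta\kappa^2\ge cL$. Locating the change to within an integer $r$, where $2r+1\le\Delta$, requires $2r+1\ge cL/\kappa^2$. The signal condition and the error bound of Theorem 3.1 are therefore optimal up to constants, already for one change. We do not claim that the restriction $(q+1)L\le c_0\nu$ is optimal when $q$ grows.

**Lemma 5.1.** *Let $\pi_a=\frac12N(a,I)+\frac12N(-a,I)$. The Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(\pi_a,\pi_b)\le C|a-b|^2\min(1,|a|^2+|b|^2).$$

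*Proof.* Convexity gives the bound $|a-b|^2/2$, so we may assume $t=\max(|a|,|b|)\le1$. With respect to $N(0,I)$, the density of $\pi_a$ is $\psi_a(z)=e^{-|a|^2/2}\cosh(a'z)$. We have $\psi_b\ge e^{-1/2}$ and $E\psi_a\psi_b=\cosh(a'b)$. Bounding KL by the chi-square divergence,

$$\mathrm{KL}(\pi_a,\pi_b)\le e^{1/2}E(\psi_a-\psi_b)^2=e^{1/2}\sum_{l\ge1}\frac{|a^{\otimes2l}-b^{\otimes2l}|^2}{(2l)!}.$$

It remains to use $|a^{\otimes2l}-b^{\otimes2l}|\le2l\,t^{2l-1}|a-b|$. ∎

*Proof of Theorem 5.1.* Let $m=\min(p,\nu)$ and $f=\mathbf 1_{(0,k]}$, with $f=0$ for $k=0$. Generate $X=(G,Y)$ by

$$Y=\delta m^{-1/2}f\xi'+GH+Z .$$

Here $G$ and $Z$ are standard normal matrices of sizes $N\times(p-m)$ and $N\times m$. The vector $\xi$ is uniform on $\{-1,1\}^m$, the entries of $H$ are independent $N(0,\sigma^2)$, and $G,Z,\xi,H$ are independent.

Given $(\xi,H)$, the linear map $(G,Y)\mapsto(G,Y-GH)$ turns the covariance of the rows into $I$ and leaves their means unchanged. So the conditional law of $X$ belongs to $\mathcal P_k$, and we have defined a mixture over this class.

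Given $G$ alone, the $m$ columns of $(I+\sigma^2GG')^{-1/2}Y$ are independent with law $\pi_a$, where

$$a=\delta m^{-1/2}(I+\sigma^2GG')^{-1/2}f .$$

As $\sigma\to\infty$, the matrix $(I+\sigma^2GG')^{-1/2}$ converges boundedly to a uniformly distributed projection $\Pi$ of rank $\nu+m\le2\nu$. For fixed $w$, the moments of the beta distribution give

$$E|\Pi w|^2\le2(\nu/N)|w|^2,\qquad E|\Pi w|^4\le12(\nu/N)^2|w|^4 .$$

For $k=\Delta$ and $k=\Delta+h$, the two vectors $f$ have squared lengths at most $2\Delta$ and squared distance $h$. By Lemma 5.1 and the Cauchy–Schwarz inequality, the divergence between the two mixtures has limit superior at most

$$C\min\left\{\frac{\nu}{N}h\delta^2,\ \frac{\nu^2}{N^2m}h\Delta\delta^4\right\}\le Ch\kappa^2,$$

where we used $Nm\ge p\nu$. The same calculation, with $h=\Delta$, applies to $k=0$ and $k=\Delta$. Finally, the error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Lemma 2.6). ∎

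**Corollary 5.1.** *Let $p=p_N<N$ be such that $N-p_N$ is nondecreasing, and let the samples for different $N$ be independent. An estimate that is strongly consistent for every parameter sequence in Case B exists if and only if $(N-p_N)/\log N\to\infty$.*

*Proof.* Sufficiency is (4.1). Conversely, suppose that such an estimate exists. Fix $\delta>0$ and take $\Delta=\lfloor N/3\rfloor$, so that $\Delta\kappa^2\le\delta^2\nu$. By Theorem 5.1, for each $N\ge 3$ there are laws in $\mathcal P_0$ and $\mathcal P_\Delta$ whose probabilities of $\hat q\ne q$ sum to at least $\frac14e^{-C\delta^2\nu}$.

Both sequences of laws belong to Case B. The second Borel–Cantelli lemma therefore gives $\sum_Ne^{-C\delta^2\nu}<\infty$. The terms are nonincreasing, so $Ne^{-C\delta^2\nu}\to0$ and $\liminf\nu/L\ge1/(C\delta^2)$. Now let $\delta\to0$. ∎

## §6. The Converse in the Case B

We show that the constant in Theorem 4.1 cannot be lowered uniformly over any neighbourhood of a given configuration of changes. The statement is of minimax type, so the unfavourable sequence may depend on the estimate.

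**Theorem 6.1.** *Take a parameter sequence in Case B with $N-p\gg\log N$. Fix $j\in\{1,\dots,q\}$ and $0<\varepsilon<1$, and let $\check k$ be any sequence of estimates of $k_j$. There is a parameter sequence in Case B with the same $p,q,t_1,\dots,t_q$, and with $J_j$ and all $d_l'\Lambda^{-1}d_m$ altered only by $o(1)$, under which*

$$\Pr\left\{\frac{(N-p)J_j}{\log N}\cdot\frac{|\check k-k_j|}{N}\ge4-\varepsilon\right\}\ge\frac1N$$

*for all large $N$. If the samples for different $N$ are independent, these events occur infinitely often with probability one.*

We use a prior of the kind introduced by Kiefer and Schwartz (1965) to prove the admissibility of invariant tests. Part (i) of the next lemma is essentially their calculation. Part (ii) allows us to concentrate the prior near prescribed jumps.

Assume that $a_1=p-q-1$ and $a_2=\nu-q-2$ are positive, and put $n=a_1+a_2=N-2q-3$. Let $F$ be an $N\times q$ matrix with $F'\mathbf 1=0$, and let $\Omega=F'F$. For a $p\times q$ matrix $\Xi$ set

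$$\Lambda=(I+\Xi\Xi')^{-1},\qquad\beta=\Xi'\Lambda\Xi,\qquad M=F\Xi'\Lambda+\mathbf 1\bar\mu'.\tag{6.1}$$

For these parameters, $\Gamma=F\beta F'/N$. Give $\Xi$ the density proportional to

$$\det(I+\Xi'\Xi)^{-(N-1)/2}\exp(\tfrac12\operatorname{tr}\Omega\beta).$$

Given $\Xi$, let $\bar\mu\sim N(0,(I-\Lambda)/N)$. Denote the resulting marginal law of $X$ by $Q_F$.

**Lemma 6.1.** *The prior is proper, and the following hold.*

*(i) If $F'F=\tilde F'\tilde F$, then $\log(dQ_F/dQ_{\tilde F})=\frac12(\|R\tilde F\|_F^2-\|RF\|_F^2)$.*

*(ii) If $0<\beta_0<I$ and $\Omega=a_2(I-\beta_0)^{-1}-a_1\beta_0^{-1}$, then $\frac n2\|\beta-\beta_0\|_F^2$ is stochastically smaller than a $\chi^2_{q(q+1)/2}$ variable.*

*Proof.* Lebesgue measure for $\Xi$ induces the measure proportional to $\det(\Sigma)^{a_1/2}d\Sigma$ for $\Sigma=\Xi'\Xi$. Also $\Sigma=(I-\beta)^{-1}-I$, with Jacobian $\det(I-\beta)^{-q-1}$. Thus the density of $\beta$ on $0<\beta<I$ is proportional to

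$$e^{-\psi(\beta)}=\det(\beta)^{a_1/2}\det(I-\beta)^{a_2/2}\exp(\tfrac12\operatorname{tr}\Omega\beta).$$

This is integrable, so the prior is proper.

Since $\beta^{-1}\ge I$ and $(I-\beta)^{-1}\ge I$, the Hessian of $\psi$ is at least $n/2$ in the Frobenius metric. Under the hypothesis of (ii), the gradient of $\psi$ vanishes at $\beta_0$. Hence $\psi(\beta)-\frac n4\|\beta-\beta_0\|_F^2$ is nondecreasing along rays from $\beta_0$. Comparison with the normal density in polar coordinates proves (ii).

By the choice of $\bar\mu$, the sample mean has law $N(0,I/N)$ and is independent of $X_0=P_0X$. In the joint density of $(\Xi,X_0)$, the determinant and the term $\operatorname{tr}\Omega\beta$ cancel. What remains is

$$C(\Omega)\exp\{-\tfrac12\|X_0\|_F^2-\tfrac12\|X_0\Xi-F\|_F^2\}.$$

Integration over $\Xi$ gives $\exp(-\frac12\|RF\|_F^2)$ times a function of $X_0$ and $\Omega$ only. This proves (i). ∎

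*Proof of Theorem 6.1.* The symbols $S,\Gamma,e_l$, $k=k_j$ and $J=J_j$ refer to the given sequence. Put $h=\lfloor(8-\varepsilon)N\eta^2/J\rfloor$, so that $h\to\infty$ and $h=o(N)$.

We construct laws $Q_0,Q_{1/2},Q_1$. The $j$th change will be at $k$ under $Q_0$ and at $k+h$ under $Q_1$. We shall show that, under $Q_{1/2}$,

$$\ell_\alpha:=\log\frac{dQ_{1/2}}{dQ_\alpha}=\left(1-\frac\varepsilon8\right)L+o_P(L)\qquad(\alpha=0,1).\tag{6.2}$$

The values of $N$ with $p\le q+1$ and those with $p\ge q+2$ may be treated separately.

*Step 1: bounded dimension.* If $p\le q+1$, obtain $Q_\alpha$ from the given law by subtracting $\alpha d_j$ from $\mu_i$ for $k<i\le k+h$. Then $\ell_\alpha\sim N(h\delta_j^2/8,h\delta_j^2/4)$ under $Q_{1/2}$. Since $J=\delta_j^2+o(1)$ and $\nu/N\to1$, (6.2) holds.

*Step 2: the priors.* Let $p\ge q+2$, and put $\gamma_0=a_1/n=\gamma+O(1/N)$. Write $\Gamma=UGU'$, where $G$ is diagonal and the $q$ columns of $U$ form an orthonormal basis of $S$. Choose

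$$\Omega=nG(I+G)(G+\gamma_0I)^{-1},\qquad\beta_0=(G+\gamma_0I)(I+G)^{-1}.$$

These diagonal matrices satisfy the hypothesis of Lemma 6.1(ii). Moreover $\Omega\beta_0=nG$ and $\|\Omega\|=O(N)$.

Let $g_l=U'e_l/N$, which is the jump of the rows of $U$ at $k_l$. The rows of $U$, and hence the $g_l$, are $O(N^{-1/2})$. For $\alpha=0,\frac12,1$ put

$$\tilde U_\alpha=U-\alpha P_0\mathbf 1_{(k,k+h]}\,g_j',\qquad U_\alpha=\tilde U_\alpha(\tilde U_\alpha'\tilde U_\alpha)^{-1/2}.$$

Then $\tilde U_\alpha'\tilde U_\alpha=I+O(h/N)=I+O(\eta^2)$. The columns of $U_1$ are step vectors whose cut at $k$ has been moved to $k+h$.

Let $Q_\alpha=Q_F$ with $F=U_\alpha\Omega^{1/2}$. For the parameters (6.1), the matrix corresponding to $\Gamma$ is

$$U_\alpha\Omega^{1/2}\beta\Omega^{1/2}U_\alpha'/N=U_\alpha\{G+O(\|\beta-\beta_0\|+N^{-1})\}U_\alpha'.\tag{6.3}$$

Its norm is bounded uniformly in $\beta$. By Lemma 6.1(ii), $\|\beta-\beta_0\|=O_P(N^{-1/2})$, and

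$$\|\beta-\beta_0\|\le C\eta\quad\text{outside prior probability }N^{-2}.\tag{6.4}$$

For $\alpha=0,1$, the $l$th jump of the mean in (6.1) is $\Lambda\Xi\Omega^{1/2}(\tilde U_\alpha'\tilde U_\alpha)^{-1/2}g_l$. Under (6.4), the Mahalanobis products of these jumps are $Ng_l'Gg_m+O(\eta)$. By (4.3), they are within $O(\eta)$ of the original ones.

Similarly, $\Gamma$ and $e_j/\sqrt N$ are altered by $O(\eta)$. The function $t^2/(t+\gamma)$ is 1-Lipschitz on $t\ge0$, so $J_j$ is altered by $O(\eta)$. Thus all parameters satisfying (6.4) are of the kind allowed in the theorem.

*Step 3: the likelihood ratio.* Write $\bar U=U_{1/2}$ and $D=U_\alpha-\bar U$, where $\alpha=0$ or $1$. Then

$$D=\pm\tfrac12P_0\mathbf 1_{(k,k+h]}\,g_j'+O(\eta^2).$$

It follows that

$$\|D\|=O(\eta),\qquad D'D=\tfrac h4g_jg_j'+O(\eta^3),\qquad H:=\bar U'D=O(\eta^2).$$

Since $U_\alpha$ and $\bar U$ have orthonormal columns, $H+H'=-D'D$. By Lemma 6.1(i) and $R=(\nu/N)(P_0-\hat\Theta)$,

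$$\ell_\alpha=\frac{\nu}{2N}\operatorname{tr}\Omega(\bar U'\hat\Theta\bar U-U_\alpha'\hat\Theta U_\alpha).$$

Put $\Theta_0=G(I+G)^{-1}$. Under $Q_{1/2}$, apply Lemma 4.1 conditionally on the parameters, with $W=S+\operatorname{span}(P_0\mathbf 1_{(k,k+h]})$. Together with (6.3), this gives

$$P_W\hat\Theta P_W=\bar U\Theta_0\bar U'+O_P(\nu^{-1/2}).$$

The remainder contributes $O_P(\sqrt\nu\,\|D\|)=O_P(\sqrt L)$ to $\ell_\alpha$. Since $\Omega$ and $\Theta_0$ commute, the main term of the trace is

$$\begin{aligned}\operatorname{tr}\Omega\{\Theta_0-(I+H)'\Theta_0(I+H)\}&=\operatorname{tr}(\Omega\Theta_0D'D)+O(N\eta^4)\\&=\tfrac h4\,g_j'\Omega\Theta_0g_j+O(N\eta^3).\end{aligned}$$

By (4.3),

$$g_j'\Omega\Theta_0g_j=nN^{-2}e_j'\Gamma^2(\Gamma+\gamma_0I)^{-1}e_j=J+O(1/N).$$

Hence $\ell_\alpha=\nu hJ/(8N)+o_P(L)$, which is (6.2).

*Step 4: change of measure.* Let $E_0=\{\check k\ge k+h/2\}$, and let $E_1$ be its complement. For each $N$, choose $\alpha\in\{0,1\}$ with $Q_{1/2}(E_\alpha)\ge\frac12$. By (6.2), for large $N$,

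$$Q_\alpha(E_\alpha)\ge N^{-1+\varepsilon/9}\,Q_{1/2}\big(E_\alpha\cap\{\ell_\alpha\le(1-\varepsilon/9)L\}\big)\ge\tfrac13N^{-1+\varepsilon/9}.$$

In the situation of Step 1, take the law $Q_\alpha$ itself. Otherwise, discard the exceptional set in (6.4). Some remaining parameter value still gives $E_\alpha$ probability at least $1/N$, and we take that value.

On $E_\alpha$, the distance from $\check k$ to the true location $k+\alpha h$ is at least

$$h/2=(4-\varepsilon/2+o(1))NL/(\nu J).$$

This proves the probability bound. The last assertion follows from the second Borel–Cantelli lemma. ∎
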